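# SIZING OF FACTORIZED QUASI-NEWTON METHODS AT NONISOLATED SOLUTIONS OF NONLINEAR LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper deals with the problem

$$\text{minimize } F(x)=\tfrac12\|f(x)\|^2,\qquad f:\mathbb R^n\to\mathbb R^m,\quad m\ge n,\tag{1.1}$$

in the case where the solutions need not be isolated. This case arises whenever a model has redundant parameters. Let $J$ be the Jacobian matrix of $f$. The factorized quasi-Newton method of Takahashi and Yabe [11] keeps an $m\times n$ correction $L_k$ and finds its step from

$$(L_k+J_k)^T(L_k+J_k)s_k=-J_k^Tf_k,\tag{1.2}$$

where $f_k=f(x_k)$ and $J_k=J(x_k)$. They prove local q-superlinear convergence of the unsized method when $\nabla^2F$ is positive definite at the solution. For computation they recommend a sized method, whose convergence they do not analyze. It multiplies $L_k$ before each update by the factor $\beta_k=|f_{k+1}^Tf_k|/f_k^Tf_k$ of Bartholomew-Biggs [1].

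That factor was designed for an additive approximation to $\nabla^2F-J^TJ$. In (1.2) the approximation is $L^TJ+J^TL+L^TL$, which is not linear in $L$. On the null space of $J$ only $L^TL$ contributes curvature, and sizing multiplies it by $\beta_k^2$. We therefore ask how strongly a *factor* may be sized.

One might expect the square to be harmless. It suggests a regularization of order $\|f_k\|^2$, and the Levenberg–Marquardt method with parameter $\|f_k\|^{2\gamma}$ converges quadratically under a local error bound for $\gamma=1$ (Yamashita and Fukushima [13]) and for $1/2\le\gamma\le1$ (Fan and Yuan [7]). The factorized method behaves differently. For its BFGS-type update with unit steps, we prove the following.

1. **The critical exponent is $1/2$.** Let the sizing factor be $\min\{1,(\|f_{k+1}\|/\|f_k\|)^\gamma\}$. Suppose that $J$ is Lipschitz and an error bound holds near a zero of $f$. For $0<\gamma\le1/2$ and good enough initial data $(x_1,L_1)$, the iterates converge and the residuals decrease q-superlinearly (Theorem 2). For every $\gamma>1/2$, on one bilinear problem, arbitrarily good data can give a singular matrix or an arbitrarily distant iterate (Theorem 5).
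2. **The recommended method can diverge on a linear problem.** On a consistent $3\times3$ system of rank two, it gives $\|x_k\|\to\infty$ from an open set of data, although every step satisfies Armijo's rule. On the same system, each power $\gamma>0$ gives only r-order one from an open set of data (Theorem 6).
3. **A two-sided sizing restores order two.** Under the assumptions in item 1, it gives q-quadratic convergence of $(x_k,L_k)$ (Theorem 3). It is also locally q-superlinear at minimizers with nonzero residual, given Lipschitz second derivatives and an error bound for $\nabla F$ (Theorem 4). It needs no rank decision and no additional factorization.

The closest earlier results are those of Huschens [8], Yabe and Ogasawara [12], Zhang, Chen and Deng [14] (for factorized updates) and Zhou and Chen [15]. They obtain quadratic convergence for zero residuals and superlinear convergence otherwise, but they assume a nonsingular Hessian at the solution. The Levenberg–Marquardt method does not need this assumption, but for nonzero residuals it is in general at best linearly convergent; see [2]. A regularized factorized method is studied for its global convergence in [16], and Broyden's method at singular roots is studied in [9]. We know of no earlier structured secant method proved to have both rates at nonisolated solutions.

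Section 2 describes the methods. Sections 3 and 4 contain the convergence theorems, and Section 5 contains the counterexamples. We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_F$ for the Frobenius norm and $e_j$ for the $j$-th unit vector. The notation $a\asymp b$ means $a=O(b)$ and $b=O(a)$. Implied constants never depend on $k$.

## 2. Sized Factorized Quasi-Newton Methods

### 2.1 The BFGS-type update

Put $M_k=L_k+J_k$, $B_k=M_k^TM_k$ and

$$z_k=v_k+J_{k+1}^TJ_{k+1}s_k,\qquad v_k=(J_{k+1}-J_k)^Tf_{k+1}.\tag{2.1}$$

Let $\hat L_k$ be the matrix obtained by sizing $L_k$, and put $M_k^\#=\hat L_k+J_{k+1}$ and $B_k^\#=M_k^{\#T}M_k^\#$. The update (3.26) of [11] can be written as

$$L_{k+1}=\hat L_k+h_kw_k^T,\qquad h_k=\frac{M_k^\#s_k}{\|M_k^\#s_k\|},\qquad w_k=\frac{z_k}{(s_k^Tz_k)^{1/2}}-M_k^{\#T}h_k.\tag{2.2}$$

It is defined if $s_k^Tz_k>0$ and $M_k^\#s_k\ne0$. Equivalently,

$$M_{k+1}=(I-h_kh_k^T)M_k^\#+h_kz_k^T/(s_k^Tz_k)^{1/2}.\tag{2.3}$$

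We use four direct consequences of these formulae.

**(F1)** $M_{k+1}s_k=(s_k^Tz_k)^{1/2}h_k$, and $B_{k+1}$ is the BFGS update of $B_k^\#$ with the pair $(s_k,z_k)$.

**(F2)** $M_{k+1}=M_k^\#(I+s_kw_k^T/\|M_k^\#s_k\|)$. The last factor has the positive determinant $(s_k^Tz_k)^{1/2}/\|M_k^\#s_k\|$.

**(F3)** If $s_k^Tz_k\asymp\|s_k\|^2$ is positive, $z_k=O(\|s_k\|)$ and $\|B_k^\#s_k-z_k\|\le\eta\|s_k\|$ with $\eta$ small, then the update is defined and $w_k=O(\eta)$.

**(F4)** Formula (2.3) is preserved by the substitution $M\to U^TMD^{-1}$, $s\to Ds$, $z\to D^{-T}z$, where $U$ is orthogonal and $D$ is nonsingular.

### 2.2 Three sizing rules

**(B)** The rule recommended in [11] is
$$\hat L_k=\beta_kL_k,\qquad \beta_k=|f_{k+1}^Tf_k|/f_k^Tf_k.$$

**(P$_\gamma$)** The power rule, truncated at one as in [6], is
$$\hat L_k=\beta_kL_k,\qquad \beta_k=\min\{1,(\|f_{k+1}\|/\|f_k\|)^\gamma\}.$$

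**(T)** The two-sided rule proposed here takes $\beta_k$ from (B) and sets
$$\hat L_k=\beta_kL_k+(1-\beta_k)\,(I-J_{k+1}B_k^{-1}J_{k+1}^T)\,L_k\,(I-B_k^{-1}J_k^TJ_k).\tag{2.4}$$

The outer factors in (2.4) approximate projections onto the null spaces of $J^T$ and $J$. Thus (T) spares the part of $L_k$ that keeps $M_k$ of full rank. These factors square the error of an approximate projection, as in the iterations for generalized inverses in [4]. The rule reuses the factorization of $B_k$ and costs $O(mn^2)$ operations.

### 2.3 The algorithm

Choose $x_1$, $L_1$ and one of the three rules. For $k=1,2,\dots$, perform the following steps.

**Step 1.** Stop if $J_k^Tf_k=0$.

**Step 2.** Solve (1.2) and set $x_{k+1}=x_k+s_k$.

**Step 3.** Compute $\hat L_k$ by the chosen rule, and $L_{k+1}$ by (2.2).

The algorithm is invariant under affine changes of $x$, and under orthogonal transformations and scalings of $f$. Statements about limits below concern runs that do not stop.

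## 3. Local Convergence with the Power Rule

Let $X^*=\{x:f(x)=0\}$ and $x^*\in X^*$. We assume the following.

**(A1)** $J$ is Lipschitz continuous near $x^*$.

**(A2)** There is $\xi>0$ such that $\operatorname{dist}(x,X^*)\le\xi\|f(x)\|$ near $x^*$.

Let $p=\operatorname{rank}J(x^*)$. We call $L^*$ an *ideal correction* if

$$J(x^*)^TL^*=0,\qquad \operatorname{rank}L^*=n-p,\qquad \operatorname{rank}(L^*+J(x^*))=n.\tag{3.1}$$

Such matrices exist because $m\ge n$. With an ideal correction, (1.2) solves the problem linearized at $x^*$ in one step. For $p=n$ the only ideal correction is $L^*=0$.

Fix an ideal correction. By invariance we may assume that $J$ has Lipschitz constant at most one and that

$$J(x^*)=(E,\,0),\qquad E=\begin{pmatrix}I_p\\0\end{pmatrix},\qquad L^*=\begin{pmatrix}0&0\\0&R^*\end{pmatrix},\qquad R^{*T}R^*=I_{n-p}.\tag{3.2}$$

The constant rank assertion in the next lemma is due to Behling and Iusem [3]. We include its short proof.

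**Lemma 1.** *Under (A1) and (A2), $J$ has rank $p$ on $X^*$ near $x^*$. Near $x^*$ there are Lipschitz continuous matrices $U(x)$ and $V(x)$, both equal to the identity at $x^*$, such that $U$ is orthogonal, the last $n-p$ rows of $V$ are $(0,I)$, and*

$$U^TJV^{-1}=\begin{pmatrix}I_p&0\\0&O(\|f\|)\end{pmatrix},\qquad U^Tf=\begin{pmatrix}\varphi\\O(\|f\|^2)\end{pmatrix},\quad\varphi\in\mathbb R^p.\tag{3.3}$$

*Proof.* Split $f$ into its first $p$ components $f^{(1)}$ and the rest $f^{(2)}$. Near $x^*$, the set $Y=\{f^{(1)}=0\}$ is a manifold of dimension $n-p$, and $\operatorname{dist}(x,Y)\le2\|f^{(1)}(x)\|$.

Let $x\in Y$, and let $\bar x$ be a nearest point of $X^*$. The Jacobian of $f^{(2)}$ vanishes at $x^*$, so
$$\|f(x)\|=\|f^{(2)}(x)-f^{(2)}(\bar x)\|\le2\|x-x^*\|\,\|x-\bar x\|\le2\xi\|x-x^*\|\,\|f(x)\|.$$
Hence $Y=X^*$ near $x^*$. On this set $J$ annihilates the tangent space, so it has rank $p$.

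Obtain $U$ by the Gram–Schmidt process from the first $p$ columns of $J$, followed by $e_{p+1},\dots,e_m$. Let the first $p$ rows of $V$ be those of $U^TJ$. Then $U^TJV^{-1}=\operatorname{diag}(I_p,\Gamma)$, where $\Gamma$ is Lipschitz and vanishes on $X^*$. Thus $\Gamma=O(\|f\|)$. The second part of (3.3) follows from $f(x)=J(x)(x-\bar x)+O(\|x-\bar x\|^2)$, with $\bar x$ again a nearest point of $X^*$. ∎

**Theorem 2.** *Assume (A1) and (A2), let $L^*$ be an ideal correction, and use (P$_\gamma$) with $0<\gamma\le1/2$. For each $\theta\in(0,1)$ there is a neighborhood of $(x^*,L^*)$ such that, for $(x_1,L_1)$ in it, the algorithm is well defined and*
$$\|f_{k+1}\|\le\theta\|f_k\|,\qquad \|f_{k+1}\|/\|f_k\|\to0.$$
*The iterates converge to a point $\bar x\in X^*$, and $\|x_k-\bar x\|=O(\|f_1\|^\gamma\|f_k\|^{1-\gamma})$.*

*Proof.* We use coordinates that undo the accumulated sizing on the null space. Put $r_k=\|f_k\|$, $U_k=U(x_k)$, $V_k=V(x_k)$ and
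$$\pi_k=\beta_1\cdots\beta_{k-1},\qquad \epsilon_k=r_k/\pi_k,\qquad D_k=\operatorname{diag}(I_p,\pi_kI)V_k.$$
Write
$$U_k^TL_kD_k^{-1}=(A_k,C_k),\qquad C_k=\begin{pmatrix}K_k\\R_k\end{pmatrix},$$
where $A_k$ has $p$ columns and $K_k$ has $p$ rows.

Let $\delta>0$ be small and $r_1\le\delta$. The constants below do not depend on $\delta$. Suppose inductively that the iterates so far lie well inside the neighborhood of Lemma 1, that $r_{j+1}\le\min\{\theta,1/4\}r_j$ for $j<k$, and that

$$\|A_j\|,\ \|K_j\|,\ \|R_j-R^*\|\le\delta\qquad(j\le k).\tag{3.4}$$

Then $\pi_k=(r_k/r_1)^\gamma$. Since $\gamma\le1/2$, we have $\epsilon_{j+1}\le\epsilon_j/2$ for $j<k$, and

$$\epsilon_k/\pi_k=r_1(r_k/r_1)^{1-2\gamma}\le\delta.\tag{3.5}$$

We now omit the index $k$ and write $+$ for $k+1$.

*(i) The step.* Let $Ds=(\sigma,\tau)$ and $a=\|A\|$. By (3.3), $U^TJD^{-1}=(E,O(\epsilon))$, and (1.2) becomes
$$\begin{pmatrix}I+O(a)&K+O(a+\epsilon)\\K^T+O(a+\epsilon)&I+O(\delta)\end{pmatrix}\begin{pmatrix}\sigma\\\tau\end{pmatrix}=-\begin{pmatrix}\varphi\\O(\epsilon r^2)\end{pmatrix}.$$
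The matrix is $I+O(\delta)$, so $\|\sigma\|\asymp r$. Put
$$u=\sigma/\|\sigma\|,\qquad\omega=\|K^Tu\|+a+\epsilon\le3\delta,\qquad\eta=\epsilon+\delta^\gamma\omega.$$
The second block row gives $\tau=O(\omega r)$, and then the first gives $\sigma+\varphi=O(\omega r)$. Hence $\|s\|=O(r+\omega\epsilon)$. With (3.5), this yields

$$\|s\|=O(\epsilon),\qquad \|s\|/\pi=O(\eta),\qquad \|s\|^2+\epsilon\|s\|=O(\eta r).\tag{3.6}$$

It follows that

$$r_+\le\|f+Js\|+O(\|s\|^2)=O(\omega r).\tag{3.7}$$

For small $\delta$ we obtain $r_+\le\min\{\theta,1/4\}r$ and $\beta=O(\delta^\gamma)$.

*(ii) The update.* We have $U_+^TU=I+O(\epsilon)$. The last $n-p$ rows of $V$ are constant, so
$$\beta DD_+^{-1}=\begin{pmatrix}\beta(I+O(\|s\|))&O(\|s\|/\pi)\\0&I\end{pmatrix}.$$
Therefore
$$U_+^TM^\#D_+^{-1}=\bigl(E+O(\eta),\ C+O(\epsilon+a\eta)\bigr).$$
Also $D_+s=(\sigma+O(\|s\|^2),\beta\tau)$ and $D_+^{-T}v=O(\epsilon_+\|s\|)$. By (3.6), both $D_+s$ and $D_+^{-T}z$ equal $\|\sigma\|\{(u,0)+O(\eta)\}$. Thus the update is defined.

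By (F4) we may compute it in the new coordinates, where
$$h=Eu+O(\eta),\qquad w=(0,-K^Tu)+O(\eta).$$
Put $\zeta=\epsilon+\delta^\gamma\omega^2$, so that $\omega\eta$ and $\eta^2$ are $O(\zeta)$. For some vector $b=O(\eta)$, we obtain

$$A_+=O(\eta),\qquad K_+=(I-uu^T)K+ub^T+O(\zeta),\qquad R_+=R+O(\zeta).\tag{3.8}$$

*(iii) Summation.* Let $\Phi=\|K\|_F^2+a^2$. The first two terms of $K_+$ in (3.8) are orthogonal in the Frobenius inner product. Hence, for small $\delta$,
$$\Phi_+\le\Phi-\|K^Tu\|^2-a^2+O(\zeta)\le\Phi-\tfrac14\omega^2+O(\epsilon).$$
Since $\sum_j\epsilon_j\le2r_1$, summation gives
$$\Phi_{k+1}+\tfrac14\sum_{j\le k}\omega_j^2\le\Phi_1+O(r_1).$$
By (3.8) and (3.6), we also have $\|R_{k+1}-R_1\|=O(\Phi_1+r_1)$ and $\|x_{k+1}-x_1\|=O(r_1)$. These bounds close the induction if $(x_1,L_1)$ is near enough to $(x^*,L^*)$.

Consequently $\omega_k\to0$, and (3.7) gives $r_{k+1}/r_k\to0$. Finally $\sum_{j\ge k}\|s_j\|=O(\epsilon_k)=O(r_1^\gamma r_k^{1-\gamma})$. ∎

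## 4. Quadratic and q-Superlinear Convergence with the Two-Sided Rule

We treat zero residuals first.

**Theorem 3.** *Assume (A1) and (A2), let $L^*$ be an ideal correction, and use (T). If $(x_1,L_1)$ is near enough to $(x^*,L^*)$, the algorithm is well defined and $(x_k,L_k)$ converges q-quadratically to a pair $(\bar x,L_\infty)$ with $\bar x\in X^*$. The sequence $x_k$ itself converges q-superlinearly and r-quadratically.*

*Proof.* Put $Q(x)=U(x)E$, $N(x)=Q(x)^TJ(x)$ and $r=\|f\|$. Lemma 1 gives

$$J=QN+O(r),\qquad J^TJ=N^TN+O(r^2),\qquad J^Tf=N^T\varphi+O(r^3).\tag{4.1}$$

Define
$$\mathcal I(x)=\{\bar L: Q(x)^T\bar L=0,\ \operatorname{rank}\bar L\le n-p\},\qquad \Delta_k=r_k+\operatorname{dist}(L_k,\mathcal I(x_k)).$$
If $x'\in X^*$ is near $x^*$ and $L'\in\mathcal I(x')$ is near $L^*$, then $(I-Q_kQ_k^T)L'\in\mathcal I(x_k)$. Hence

$$\Delta_k=O(\|x_k-x'\|+\|L_k-L'\|).\tag{4.2}$$

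We claim that, for $(x_k,L_k)$ in a small fixed neighborhood of $(x^*,L^*)$, the iteration is defined and

$$s=O(r),\qquad r_+=O(\Delta r),\qquad L_+-L=O(\Delta),\qquad\Delta_+=O(\Delta^2).\tag{4.3}$$

*(i) The step.* Let $\bar L\in\mathcal I(x)$ be nearest to $L$. Then $B=N^TN+\bar L^T\bar L+O(\Delta)$, and this matrix is near $I$. So $N$ is injective on $\ker\bar L$, which has dimension at least $p$. There is therefore a matrix $\bar Z$ with $N\bar Z=I_p$ and $\bar L\bar Z=0$.

Since $(N^TN+\bar L^T\bar L)\bar Z=N^T$, the matrix $Z=B^{-1}N^T$ equals $\bar Z+O(\Delta)$. Thus

$$NZ=I+O(\Delta),\qquad LZ=O(\Delta),\qquad s=-Z\varphi+O(r^3).\tag{4.4}$$

This gives $\|s\|\asymp\|Ns\|\asymp r$ and $r_+=O(\Delta r)$. In particular, $\beta\le r_+/r=O(\Delta)$.

*(ii) The sizing.* Put $\tilde L=L(I-B^{-1}J^TJ)=L-LZN+O(r^2)$. By (4.4),
$$\tilde L=L+O(\Delta),\qquad \tilde LZ=LZ(I-NZ)+O(r^2)=O(\Delta^2).$$
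Next, $Q_+-Q$ and $N_+-N$ are $O(r)$, and $J_+=Q_+N_++O(\Delta^2)$. Hence
$$Q_+^T\tilde L=O(\Delta),\qquad J_+B^{-1}J_+^T=Q_+(I+O(\Delta))Q_+^T+O(\Delta^2).$$
The triple product in (2.4) is therefore $(I-Q_+Q_+^T)\tilde L+O(\Delta^2)$, which differs from $L$ by $O(\Delta)$.

Let $P_Z$ be the orthogonal projection onto the range of $Z$. As $\beta=O(\Delta)$, we obtain
$$\hat L=\bar L_++O(\Delta^2),\qquad \bar L_+:=(I-Q_+Q_+^T)\tilde L(I-P_Z)\in\mathcal I(x_+).$$

*(iii) The update.* We now have $B^\#=N_+^TN_++\bar L_+^T\bar L_++O(\Delta^2)$, and $\bar L_+s=O(r^3)$ by (4.4). Also $v=O(rr_+)$. So both $B^\#s$ and $z$ equal $N_+^TN_+s+O(\Delta^2r)$. By (F3), the update is defined and $L_+=\bar L_++O(\Delta^2)$. This proves (4.3).

By (4.2), $\Delta_1$ is as small as we wish. Induction with (4.3) keeps the pairs in the fixed neighborhood. They converge to some $(\bar x,L_\infty)$ with $f(\bar x)=0$ and $L_\infty\in\mathcal I(\bar x)$. Summing (4.3) and using (4.2), we find
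$$\|x_k-\bar x\|\asymp r_k,\qquad \|x_k-\bar x\|+\|L_k-L_\infty\|\asymp\Delta_k.$$
The stated rates now follow from (4.3). ∎

For $p=n$ we have $\mathcal I(x)=\{0\}$ and $\beta L=O(\Delta^2)$. The same proof then establishes Theorem 3 for the original rule (B). The failure of (B) shown in Section 5 is thus caused by rank deficiency.

One need not know $p$ to choose $L_1$. In the coordinates (3.2), the admissible size of $\|L_1-L^*\|$ in Theorems 2 and 3 depends only on $m,n,\gamma$ and $\theta$. Indeed, the constants in the proofs depend only on these quantities, and the iterates move by only $O(r_1)$.

Now append $n$ zero residuals and take $L_1=\binom{0}{\lambda I}$, which makes the first step a Levenberg–Marquardt step. If $P$ is the orthogonal projection onto $\ker J(x^*)$, then $\binom0{\lambda P}$ is an ideal correction. Its distance from $L_1$ in the coordinates (3.2) is $\lambda/\sigma_p$, where $\sigma_p$ is the least positive singular value of $J(x^*)$. Both theorems therefore apply for each sufficiently small $\lambda>0$, once $x_1$ is near enough to $x^*$.

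For nonzero residuals we make the following assumption.

**(A3)** The point $x^*$ is a local minimizer with $f(x^*)\ne0$. Near $x^*$, the second derivatives of $f$ are Lipschitz and $\operatorname{dist}(x,S)\le\xi\|\nabla F(x)\|$, where $S$ is the set of stationary points of $F$.

**Theorem 4.** *Assume (A3) and put $G=\nabla^2F(x^*)$. Let $L^*$ be such that $B^*=(L^*+J(x^*))^T(L^*+J(x^*))$ is nonsingular and $G(B^*)^{-1}G=G$. Use any of the rules (B), (P$_\gamma$) and (T). If $(x_1,L_1)$ is near enough to $(x^*,L^*)$, the algorithm is well defined and $x_k$ converges q-superlinearly to a point of $S$.*

Such an $L^*$ always exists. For nonsingular $G$ the condition reduces to $B^*=G$, as in [11].

*Proof.* We adapt the bounded deterioration argument of [5]. Choose coordinates with $B^*=I$. Then $G^2=G$, so we may take $G=\operatorname{diag}(I_p,0)$, where now $p=\operatorname{rank}G$. Lemma 1, applied to $\nabla F$, shows that $\nabla^2F$ has rank $p$ on $S$ near $x^*$. By continuity it is positive semidefinite there.

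Let $\bar x_k\in S$ be nearest to $x_k$, and now put $r_k=\|x_k-\bar x_k\|$. Write $\nabla^2F(\bar x_k)=N_k^TN_k$, where $N_k$ consists of the first $p$ rows of the Cholesky factor. Complete $N_k$ to a square matrix $V_k$ with the rows $(0,I)$.

Put $\tilde B_k=V_k^{-T}B_kV_k^{-1}$. Let $T_k$ be its last $n-p$ columns, and let $I+W_k$ be the leading $p\times p$ block of its inverse. By the Schur complement formula, $(W_k,T_k)$ determines $\tilde B_k$ continuously near $I$.

Suppose that $x_k$ is near $x^*$ and $\tilde B_k$ is near $I$, so that $L_k$ is bounded. With $\varphi=N(x-\bar x)$ we have $V^{-T}\nabla F=(\varphi,0)+O(r^2)$, and $\|\varphi\|\asymp r$ by (A3). Write $Vs=(\sigma,\tau)$ and $u=\sigma/\|\sigma\|$. Then $s=O(r)$ and
$$\sigma=-(I+W)\varphi+O(r^2),\qquad V^{-T}z=(\sigma,0)+O(r^2).$$
Also $V^{-T}\nabla F(x_+)=(\varphi+\sigma,0)+O(r^2)$, so

$$r_+=O\bigl((\|Wu\|+r)\,r\bigr).\tag{4.5}$$

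Since $f(x^*)\ne0$, each rule gives $\beta=1+O(r)$, and hence $B^\#=B+O(r)$. Moreover $V_+=V+O(r)$. Up to $O(r)$, therefore, $\tilde B_+$ is the BFGS update of $\tilde B$ with the pair $((\sigma,\tau),(\sigma,0))$.

The direct BFGS formula, together with $\tilde B(\sigma,\tau)=-(\varphi,0)+O(r^2)$, gives the first of the following relations. The inverse formula gives the second.

$$T_+=T+O(r),\qquad W_+=(I-uu^T)W(I-uu^T)+O(r).\tag{4.6}$$

For good enough initial data, induction with (4.5) and (4.6) gives $r_{k+1}\le r_k/2$, and it keeps $x_k$ near $x^*$ and $\tilde B_k$ near $I$. Summing
$$\|W_+\|_F^2\le\|W\|_F^2-\|Wu\|^2+O(r)$$
shows that $W_ku_k\to0$. Hence $r_{k+1}/r_k\to0$. The iterates have a limit $x_\infty\in S$ with $\|x_k-x_\infty\|\asymp r_k$. ∎

## 5. Counterexamples for Scalar Sizing

Both problems below satisfy (A1) and (A2) at $x^*=0$, and the given matrices $L^*$ are ideal corrections. Superscripts denote components.

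**Problem 1.** $f(x)=(x^{(1)},\ x^{(2)}+x^{(3)}x^{(4)},\ 0,\ 0)$ on $\mathbb R^4$, with $L^*=\operatorname{diag}(0,0,1,1)$.

**Problem 2.** $f(x)=(x^{(1)},\ x^{(2)},\ 0)$ on $\mathbb R^3$, with $L^*=\operatorname{diag}(0,0,1)$.

The zero components are only a convenience, since an orthogonal mixing of the residuals does not change the iterates.

### 5.1 Exponents above one half

**Theorem 5.** *Apply (P$_\gamma$) with $\gamma>1/2$ to Problem 1. Every neighborhood of $(0,L^*)$ contains initial data for which (1.2) has no solution at $k=4$. For every $\Omega>0$, it also contains a nonempty open set of data for which $x_5$ is defined and $\|x_5\|>\Omega$.*

*Proof.* We first show that one very successful step makes the problem, after rescaling, as nonlinear as we please. We then follow the rescaled problem exactly.

*(i) The first step.* Fix a small $\delta>0$, and put $d=1+\delta^2$ and $L_1=L^*+\delta e_2e_3^T$. Let $\Lambda$ range over a compact interval in $(0,\infty)$, to be chosen in (iii). For small $\beta>0$, put $\rho=\Lambda\beta^2$ and
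$$x_1=(\epsilon,-\rho/\delta^2,0,0),$$
where $\epsilon>0$ is determined by $\|x_1\|=\rho\beta^{-1/\gamma}=\Lambda\beta^{2-1/\gamma}$. Since $\gamma>1/2$, we have $x_1\to0$ as $\beta\to0$. Also $\rho/\epsilon\to0$.

Solving (1.2) gives $x_2=(0,\rho,-\rho/\delta,0)$. Hence $\|f_2\|=\rho$ and $\beta_1=\beta$. The vectors $L_1s_1$ and $L_1^TJ_2s_1$ are $O(\rho)$, and $v_1=O(\rho^2)$. Thus $B_1^\#s_1-z_1=O(\beta\rho)$. Both $s_1$ and $z_1$ equal $-\epsilon e_1+o(\epsilon)$, so (F3) gives $L_2=\beta L_1+o(\beta)$.

Substitute $x=\rho\operatorname{diag}(1,1,1/\beta,1/\beta)\,y$ and divide $f$ by $\rho$. The residual becomes
$$(y^{(1)},\ y^{(2)}+\Lambda y^{(3)}y^{(4)},\ 0,\ 0).$$
As $\beta\to0$, the data at $k=2$ in these coordinates tend to $(e_2,\,L^*+\delta e_2e_3^T)$, uniformly in $\Lambda$.

*(ii) The limiting iteration.* For the limiting data the first coordinate decouples, and we drop it. There remains the residual $(\psi,0,0)$ on $\mathbb R^3$, where $\psi(y)=y^{(1)}+\Lambda y^{(2)}y^{(3)}$. The data are $y_2=e_1$ and $L_2=\operatorname{diag}(0,1,1)+\delta e_1e_2^T$.

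Write $a_k=\nabla\psi(y_k)$, and put
$$b=\delta^{2\gamma},\qquad\nu=-\Lambda\delta^3,\qquad\chi=\nu^2/(bd)^2.$$
Direct calculation gives
$$s_2=(-d,\delta,0),\qquad \psi_3=-\delta^2,\qquad\beta_2=b,\qquad a_3=(1,0,\Lambda\delta),$$
$$z_2=\nu e_3-da_3,\qquad s_2^Tz_2=d^2,\qquad M_2^\#=\begin{pmatrix}1&b\delta&\Lambda\delta\\0&b&0\\0&0&b\end{pmatrix}.$$
By (F2), $M_3$ is nonsingular. The vector $h_2$ is the normalization of $(b\delta^2-d,\,b\delta,\,0)$. The number $\alpha=-e_1^Tw_2=1+e_1^Th_2$ therefore lies in $(0,1)$ and does not depend on $\Lambda$.

Let $q=(-\Lambda\delta,0,1)$. Then $a_3^Tq=0$, $M_2^\#q=be_3$ and $z_2^Tq=\nu$. By (2.3), $B_3q=b^2e_3+\nu z_2/d^2$. Since also $B_3s_2=z_2$, the solution of $B_3s_3=-\psi_3a_3$ is
$$s_3=\frac{\psi_3}{d}\Bigl\{(1+\chi)s_2-\frac{\nu}{b^2}\,q\Bigr\}.$$
With $g=a_4-a_3$, we obtain

$$a_3^Ts_3=-\psi_3(1+\chi),\quad g^Ts_3=-2\psi_3\chi(1+\chi),\quad g^Ts_2=-d\chi,\quad\psi_4=-\psi_3\chi(2+\chi).\tag{5.1}$$

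Now $z_3=(a_4^Ts_3)a_4+\psi_4g$ and $\psi_4\,g^Ts_3>0$. Hence $s_3^Tz_3>0$.

From (2.2) and (F1),
$$L_3e_1=-\alpha h_2,\qquad L_3s_2=d(h_2+e_1),\qquad L_3e_3\in be_3+\mathbb Rh_2.$$
So $L_3$ is nonsingular, and $c=s_2/d+e_1/\alpha$ satisfies $L_3c=e_1$. Put $\mu=a_3^Tc=1/\alpha-1>0$. Since $g^Tc=-\chi$, we have

$$M_3^\#=L_3(\beta_3I+ca_4^T),\qquad \det M_3^\#=\beta_3^2(\beta_3+\mu-\chi)\det L_3.\tag{5.2}$$

When $M_3^\#$ is singular, its kernel is spanned by $c$. The third component of $c$ is zero and that of $s_3$ is not. Thus $M_3^\#s_3\ne0$, and $M_4$ is defined for every $\Lambda>0$.

By (F2) and (2.3), if $M_4$ is singular, its kernel is spanned by $c'=(s_3^Tz_3)c-(z_3^Tc)s_3$. From (5.1),
$$a_4^Tc'=\psi_4\{(a_3^Tc)(g^Ts_3)-(a_3^Ts_3)(g^Tc)\}=-\psi_3\psi_4\chi(1+\chi)(2\mu+1)\ne0.$$
Since $\nabla F_4=\psi_4a_4$, the augmented matrix $(B_4,\nabla F_4)$ has full row rank for every $\Lambda>0$.

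*(iii) Conclusion.* Choose the interval of $\Lambda$ so that $\chi<\mu$ at its left end and $\chi>\mu+1$ at its right end. Since $0<\beta_3\le1$, (5.2) and (F2) show that $\det M_4$ has opposite signs at the two ends.

The following properties are open: the iterations $k=2,3$ are defined, the two signs are opposite, and $(B_4,\nabla F_4)$ has full row rank. By (i) and compactness, they hold for the actual iteration when $\beta$ is small.

Fix such a $\beta$, and let $\Lambda_0$ be the first zero of $\det M_4$ in the interval. At $\Lambda_0$ the vector $\nabla F_4$ is not in the range of $B_4$, so (1.2) has no solution. As $\Lambda\uparrow\Lambda_0$ we must have $\|s_4\|\to\infty$, because a bounded subsequence would yield a solution at $\Lambda_0$. For $\Lambda<\Lambda_0$, the point $x_5$ depends continuously on $(x_1,L_1)$, which gives the required open sets. ∎

### 5.2 A linear problem

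**Theorem 6.** *Apply (B), or (P$_\gamma$) with any $\gamma>0$, to Problem 2. There is an open set of initial data, with $(0,L^*)$ in its closure, on which the algorithm is well defined, never stops, and has the following properties.*

*(a) Every step satisfies the Armijo rule used in [11], namely $F(x_{k+1})\le F(x_k)+0.1\nabla F(x_k)^Ts_k$.*

*(b) $\log(1/\|f_k\|)\asymp k^2$ as $k\to\infty$. In particular, the residuals have r-order one.*

*(c) Under (B), $\|x_k\|\asymp k$ as $k\to\infty$.*

*Proof.* Write $f_k=(\varphi_k,0)$, $r_k=\|\varphi_k\|$ and $\pi_k=\beta_1\cdots\beta_{k-1}$. Write also
$$L_k=(A_k,\pi_kc_k),\qquad c_k=(K_k,R_k)\in\mathbb R^2\times\mathbb R,\qquad s_k=(\sigma_k,\tau_k/\pi_k).$$
Here $z=(\sigma,0)$. With $u=\sigma/\|\sigma\|$, equations (1.2) and (2.3) read

$$(E+A)^T\Bigl(I-\frac{cc^T}{\|c\|^2}\Bigr)(E+A)\sigma=-\varphi,\qquad\tau=-\frac{c^T(E+A)\sigma}{\|c\|^2},\tag{5.3}$$

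$$c_+=(I-hh^T)c,\qquad A_+=\beta(I-hh^T)A+h(u-E^Th)^T,\tag{5.4}$$

where $h$ is the normalization of $E\sigma+\beta(A\sigma+c\tau)$.

Put $\kappa=\|K\|$ and $\eta=\kappa^{\min\{\gamma,1\}}$, taking $\gamma=1$ for (B). Let $\vartheta$ be the angle between the lines spanned by $\varphi$ and $K$. For a small $\kappa_0>0$, our open set is given by
$$\varphi_1\ne0,\quad0<\kappa_1<\kappa_0,\quad\|A_1\|<\kappa_1^2\eta_1,\quad|R_1-1|<0.1,\quad|\vartheta_1-\pi/3|<0.01.$$

Suppose inductively that $0<\kappa<\kappa_0$, $\|A\|\le\kappa^2\eta$ and $|R-1|\le0.2$. Suppose also that $\vartheta$ is within $0.02$ of $\pi/3$ for odd $k$, and of $\pi/6$ for even $k$. Then (5.3) gives

$$\varphi_+=\varphi+\sigma=-\frac{KK^T\varphi}{R^2}+O(\kappa^2\eta r),\qquad\tau=\frac{K^T\varphi}{R^2}(1+O(\eta)).\tag{5.5}$$

Hence $r_+\asymp\kappa^2r$ and $0<\beta=O(\eta^2)$. It follows that $E^Th=u+O(\beta\kappa^2)$ and $e_3^Th=O(\beta\kappa)$. By (5.4),

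$$K_+=\Bigl(I-\frac{\varphi\varphi^T}{r^2}\Bigr)K+O(\kappa\eta),\qquad R_+=R+O(\kappa^2),\qquad A_+=O(\kappa^2\eta^2).\tag{5.6}$$

Together, (5.5) and (5.6) give

$$\kappa_+=\kappa(\sin\vartheta+O(\eta)),\qquad\vartheta_+=\pi/2-\vartheta+O(\eta).\tag{5.7}$$

(A related planar recurrence for the standard updates was studied by Powell [10].)

Thus $0.4\kappa\le\kappa_+\le0.9\kappa$ and $\|A_+\|\le\kappa_+^2\eta_+$. The errors in $R$ and $\vartheta$ are bounded by geometric series whose sums tend to zero with $\kappa_0$. This closes the induction.

Now $r_{k+1}/r_k\asymp\kappa_k^2$ proves (b). Assertion (a) follows from $F(x_+)=O(\kappa^4)F(x)$ and $\nabla F^Ts=-(2+O(\kappa^2))F(x)$.

For (c), let $t_k=\tau_k/\pi_k$ be the third component of $s_k$. Under (B), relations (5.5) and (5.6) give
$$\beta=\frac{\kappa^2\cos^2\vartheta}{R^2}(1+O(\eta)),\qquad\frac{\tau_+}{\tau}=-\frac{\kappa^2\sin^2\vartheta}{R^2}(1+O(\eta)).$$
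The factor $\kappa^2$ cancels in the quotient, and
$$t_{k+1}/t_k=-\tan^2\vartheta_k\,(1+O(\eta_k)).$$
By (5.7), $t_{k+2}/t_k=1+O(\eta_k)$. Since $\sum\eta_k<\infty$, the sequences $t_{2j-1}$ and $t_{2j}$ have nonzero limits. Moreover $t_{2j}/t_{2j-1}\le-2$, because $\tan^2(\pi/3)=3$. Hence $t_{2j-1}+t_{2j}$ has a nonzero limit, which proves (c). ∎

## 6. Concluding Remarks

Sizing the factor $L_k$ by a scalar works well at a zero where the Jacobian has full rank. At nonisolated zeros, a positive power of the residual ratio, truncated at one, is guaranteed to give local convergence exactly when the power is at most $1/2$. Even then the r-order can be one. The two-sided rule (2.4) gives order two at such zeros and retains q-superlinear convergence for nonzero residuals.

Our convergence theorems are local and concern the BFGS-type update with unit steps. A line search would shorten the long steps in Theorem 5. Armijo backtracking from the unit step does not affect Theorem 6, although the residuals there tend to zero, so a stopping test on $\|f_k\|$ would eventually be met. We have not studied the DFP-type update or the second sizing factor (3.33) of [11], and we have not tested (2.4) numerically.

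## References

[1] M. C. Bartholomew-Biggs, The estimation of the Hessian matrix in nonlinear least squares problems with non-zero residuals, *Math. Programming* 12 (1977), 67–80.

[2] R. Behling, D. S. Gonçalves and S. A. Santos, Local convergence analysis of the Levenberg–Marquardt framework for nonzero-residue nonlinear least-squares problems under an error bound condition, *J. Optim. Theory Appl.* 183 (2019), 1099–1122.

[3] R. Behling and A. Iusem, The effect of calmness on the solution set of systems of nonlinear equations, *Math. Programming* 137 (2013), 155–165.

[4] A. Ben-Israel and D. Cohen, On iterative computation of generalized inverses and associated projections, *SIAM J. Numer. Anal.* 3 (1966), 410–419.

[5] C. G. Broyden, J. E. Dennis, Jr. and J. J. Moré, On the local and superlinear convergence of quasi-Newton methods, *J. Inst. Math. Appl.* 12 (1973), 223–245.

[6] J. E. Dennis, Jr., D. M. Gay and R. E. Welsch, An adaptive nonlinear least-squares algorithm, *ACM Trans. Math. Software* 7 (1981), 348–368.

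[7] J. Fan and Y. Yuan, On the quadratic convergence of the Levenberg–Marquardt method without nonsingularity assumption, *Computing* 74 (2005), 23–39.

[8] J. Huschens, On the use of product structure in secant methods for nonlinear least squares problems, *SIAM J. Optim.* 4 (1994), 108–129.

[9] F. Mannel, On the convergence of Broyden's method and some accelerated schemes for singular problems, arXiv:2111.12393.

[10] M. J. D. Powell, How bad are the BFGS and DFP methods when the objective function is quadratic?, *Math. Programming* 34 (1986), 34–47.

[11] T. Takahashi and H. Yabe, Factorized quasi-Newton methods for nonlinear least squares problems, *RIMS Kôkyûroku* 676 (1988), 170–194.

[12] H. Yabe and H. Ogasawara, Quadratic and superlinear convergence of the Huschens method for nonlinear least squares problems, *Comput. Optim. Appl.* 10 (1998), 79–103.

[13] N. Yamashita and M. Fukushima, On the rate of convergence of the Levenberg–Marquardt method, *Computing Suppl.* 15 (2001), 239–249.

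[14] J. Z. Zhang, L. H. Chen and N. Y. Deng, A family of scaled factorized Broyden-like methods for nonlinear least squares problems, *SIAM J. Optim.* 10 (2000), 1163–1179.

[15] W. Zhou and X. Chen, Global convergence of a new hybrid Gauss–Newton structured BFGS method for nonlinear least squares problems, *SIAM J. Optim.* 20 (2010), 2422–2441.

[16] W. Zhou and L. Zhang, Global convergence of a regularized factorized quasi-Newton method for nonlinear least squares problems, *Comput. Appl. Math.* 29 (2010).
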